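# Dimension-free linear convergence of descent methods for the dual of nuclear norm matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient and quasi-Newton methods converge linearly on the dual of the regularized nuclear norm problem whenever this dual is restricted strongly convex. For matrix completion with sampling rate $p$, however, its condition number is at least of order $1/p$, so the resulting bounds deteriorate with the size of the matrix. We show that the methods themselves do not deteriorate. Consider $n\times n$ matrices of bounded rank and condition number with generic factors, of which about $n^{1+\delta}$ random entries are observed, for any fixed $\delta>0$. With high probability the unmodified BFGS method, its damped limited memory variant L-D-BFGS, and restarted nonlinear CG converge from the origin with a linear factor that is independent of $n$ and $p$. The rank of their primal iterates never exceeds that of the solution. This holds simultaneously for all step lengths satisfying the Wolfe conditions, without sample splitting or a safeguard for incoherence. The reason is that all these runs stay close to one subspace of bounded dimension, near which the dual is well conditioned. General uniformly bounded quasi-Newton matrices, in contrast, may need order $p^{-1/2}$ iterations.

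**Key words.** linear convergence, restricted strong convexity, matrix completion, implicit regularization, BFGS, conjugate gradient

**AMS subject classifications.** 65K05, 90C25, 90C53, 60B20

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ have low rank, and let $\Omega$ contain each index pair independently with probability $p$. We put $\mathcal A(X):=p^{-1/2}(X_{ij})_{(i,j)\in\Omega}$ and $b:=\mathcal A(M)$, and consider

$$\min_X\; g(X):=\tfrac12\|X\|_F^2+\tau\|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1.1}$$

For $x\in\mathbb R^\Omega$ let $Y(x):=\mathcal A^Tx$, and let $X(x)$ arise from $Y(x)$ by replacing each singular value $\sigma$ with $\max\{\sigma-\tau,0\}$. The dual of (1.1) is the unconstrained minimization of

$$f(x)=\tfrac12\|X(x)\|_F^2-\langle b,x\rangle,\qquad \nabla f(x)=\mathcal A\big(X(x)-M\big). \tag{1.2}$$

We study descent methods

$$x_0=0,\qquad x_{k+1}=x_k+t_kd_k,\qquad X_k:=X(x_k). \tag{1.3}$$

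For $d_k=-\nabla f(x_k)$ this is the singular value thresholding algorithm of Cai, Candès and Shen [4]. They proved convergence for $t_k<2p$, but used $t_k=1.2$ in their experiments and observed that the $X_k$ have low rank. They also identified the obstacle to a proof. The map $\mathcal A$ nearly preserves the norm of a fixed incoherent matrix, but $X_k-M$ depends on $\Omega$.

Following work of Lai and Yin [12] on the vector case, Schöpfer [14] showed that $f$ is restricted strongly convex on level sets under a constraint qualification. He deduced linear convergence of BFGS, L-D-BFGS and restarted CG. His estimates depend on $L/\nu$, where $L$ is the Lipschitz constant of $\nabla f$ and $\nu$ is the modulus of restricted strong convexity. Here $L=1/p$, while $\nu$ is at most of order one. The iteration bounds therefore grow at least like $1/p$, which is almost $n$ for sparse sampling. The recent complexity bounds for BFGS in [7, 10] also depend on $L$.

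We prove that these methods satisfy

$$\|X_k-M\|_F^2\le 2g(M)\,\theta^k,\qquad \operatorname{rank}X_k\le\operatorname{rank}M\qquad\text{for all }k\ge0. \tag{1.4}$$

The factor $\theta<1$ depends only on the parameters of the method and on the size of the singular values of $M$ relative to $\tau$. We assume bounded rank, $p\ge n^{\delta-1}$ for some fixed $\delta>0$, and a genericity condition on the factors of $M$, which Gaussian factors satisfy. Theorem 3.3 gives (1.4) for a general class of methods that form their directions from past gradients, with coefficients that may depend on the data in any way. Theorems 3.5–3.7 treat L-D-BFGS, BFGS and CG. Counterexample 3.4 shows that the usual angle condition alone is not enough.

The closest earlier results on matrix completion use leave-one-out arguments. Ding and Chen [6] treated projected gradient descent in this way, and Ma, Wang, Chi and Chen [13] treated factorized gradient descent. See also [5, 9] for other nonconvex methods. Such results need fewer samples than ours and cover all incoherent matrices, but each concerns a specific iteration. A leave-one-out proof requires that a small change of the data changes the iterates only slightly. This is not available when a line search may return any admissible step, or when the direction comes from a quasi-Newton update. We know of no earlier dimension-free rate for CG or quasi-Newton methods applied to (1.2).

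Our proof uses no stability of the method. We allow the sampling error to grow exponentially, and control only the directions in which it grows. These lie in a chain of subspaces generated by the factors of $M$ and the sampling matrix. Passing from one subspace to the next costs a fixed power of $n$. In $O(\log n)$ iterations, therefore, only a bounded part of the chain is reached to any noticeable extent. That part is incoherent, and inside it the decrease of $f$ keeps the iterates bounded. To prove incoherence we use expansions over trees, which are familiar from message passing algorithms [2], and an orthogonality argument of the kind found in [11]. Expansions of singular vectors in the sampling error were used in [9].

Section 2 constructs the subspaces and establishes the conditioning of $f$ near them. Section 3 contains the convergence analysis.

## 2. The dual objective near a subspace of bounded dimension

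For a polynomial $H$ let $\|H\|$ be the Euclidean norm of its coefficients. The symbol $\odot$ denotes the entrywise product, and $\|\cdot\|_2$ is the Euclidean or the spectral norm.

**Definition 2.1.** A matrix $F\in\mathbb R^{n\times\rho}$ with rows $a_1,\dots,a_n$ is *$(q,K)$-regular* if all polynomials $H$ on $\mathbb R^\rho$ of degree at most $q$ satisfy

$$K^{-1}\|H\|^2\le\frac1n\sum_{i=1}^nH(a_i)^2\le K\|H\|^2 .$$

Suppose that the rows are drawn independently from a fixed distribution with a density and finite moments. Then the moment matrix of the monomials is positive definite. By the law of large numbers, for each $q$ there is a $K$ such that $F$ is $(q,K)$-regular with probability tending to one. It also suffices that a fixed fraction of the rows is drawn in this way and that the others are bounded.

**Assumption 2.2.** The matrix $F\in\mathbb R^{n\times\rho}$ is $(q,K)$-regular and is fixed before $\Omega$ is drawn, and $n^{\delta-1}\le p\le\frac12$ with $\delta\in(0,1)$. The row and column spaces of $M$ lie in the range of $F$. The matrix $M$ has rank $r\ge1$, and its nonzero singular values lie in $[\tau/\kappa,\kappa\tau]$.

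The experiments in [4] use $M=M_LM_R^T$ with Gaussian $n\times r$ factors and $\tau=5n$. For fixed $r$ and large $n$ this corresponds to $F=(M_L,M_R)$ and $\kappa=6$.

Dividing $M$ and $x$ by $\tau$, we assume from now on that $\tau=1$. Let $M=U\Sigma V^T$ be a compact singular value decomposition, and define

$$\mathcal T:=\{G\mid (I-UU^T)G(I-VV^T)=0\},\qquad \Delta(x):=f(x)+g(M).$$

The orthogonal projection onto $\mathcal T$ is denoted by $P_{\mathcal T}$. The first lemma holds for every $\Omega$.

**Lemma 2.3.** *For all $x\in\mathbb R^\Omega$ and $W:=X(x)-M$ we have*

$$\tfrac12\|W\|_F^2\le\Delta(x)\le3\kappa\|W\|_F^2, \tag{2.1}$$

$$\|P_{\mathcal T}Y(x)-M-UV^T\|_F\le4\kappa\|W\|_F. \tag{2.2}$$

*On the level set $\{f\le0\}$ of $x_0=0$, the norm $\|Y(x)\|_2$ is bounded in terms of $\rho$ and $\kappa$.*

*Proof.* Write $X=X(x)$ and $Z:=Y(x)-X$, so that $\|Z\|_2\le1$. With the singular triples $(\sigma_l,u_l,v_l)$ of $M$ we have

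$$\Delta(x)=\tfrac12\|W\|_F^2+\sum_{l=1}^r\sigma_l(1-u_l^TZv_l).$$

This gives the lower bound in (2.1). The last assertion follows, because $\|Y(x)\|_2\le1+\|M\|_2+\|W\|_F$.

For a matrix $G$ let $\bar G:=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$, and put $w_l:=(u_l,v_l)/\sqrt2$. Let $J$ project onto the eigenspaces of $\bar X$ with nonpositive eigenvalues. From $(\bar X-\sigma_lI)w_l=\bar Ww_l$ we get $\|Jw_l\|_2\le\|\bar Ww_l\|_2/\sigma_l$. The symmetric matrix $I-\bar Z$ has norm at most $2$ and vanishes on the kernel of $J$. Hence

$$1-u_l^TZv_l=\langle w_l,(I-\bar Z)w_l\rangle\le\frac{2\|\bar Ww_l\|_2^2}{\sigma_l^2},\qquad \|(I-\bar Z)w_l\|_2\le\frac{2\|\bar Ww_l\|_2}{\sigma_l}.$$

Since $\sum_l\|\bar Ww_l\|_2^2\le\|W\|_F^2$, the first estimate proves the upper bound in (2.1). The second gives

$$\|P_{\mathcal T}(Z-UV^T)\|_F^2\le\|ZV-U\|_F^2+\|Z^TU-V\|_F^2\le8\kappa^2\|W\|_F^2,$$

and (2.2) follows. □

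In the rest of this section, $c$ and $C$ are positive constants that may depend on all fixed parameters, but not on $n$, $p$, $F$ or $M$. We take $n$ sufficiently large in terms of these parameters.

### 2.1. A chain of incoherent subspaces

Define $N_{ij}:=(\mathbf 1_\Omega(i,j)-p)/\sqrt{np(1-p)}$. These variables are independent, with mean zero and variance $1/n$, and $|N_{ij}|\le1$. In particular $|\mathbb EN_{ij}^k|\le1/n$ for all $k\ge1$. We have

$$\mathcal A^T\mathcal A(G)=G+\Xi(G),\qquad \Xi(G):=h\,N\odot G,\qquad h:=\sqrt{n(1-p)/p}\le n^{1-\delta/2}. \tag{2.3}$$

Let $\mathcal V_0$ be the range of $F$, and let

$$\mathcal V_{l+1}:=\operatorname{span}\{v,\;v\odot w,\;Nv,\;N^Tv\mid v,w\in\mathcal V_l\}.$$

The dimension of $\mathcal V_l$ is bounded in terms of $\rho$ and $l$. The next theorem says that no cancellation among its generators can produce a vector concentrated on few entries.

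**Theorem 2.4.** *For all $l\in\mathbb N$ and $\gamma>0$ there is a $q$ such that, for $(q,K)$-regular $F$, with probability at least $1-C/n$,*

$$\|N\|_2\le n^\gamma\qquad\text{and}\qquad\|v\|_\infty\le n^{\gamma-1/2}\|v\|_2\quad\text{for all }v\in\mathcal V_l. \tag{2.4}$$

*Proof.* Put $s:=2^l$, fix an integer $k\ge\max\{2,2/\gamma\}$, and let $q:=2ks$.

*Representation by trees.* Let $T$ be a rooted tree with oriented edges, and let $H$ be a polynomial with one argument in $\mathbb R^\rho$ for each vertex. For a map $\varphi$ from the vertices to $\{1,\dots,n\}$, let $a_\varphi$ be the corresponding family of rows of $F$. Put

$$w_\varphi:=H(a_\varphi)\prod_{(y,z)\text{ edge}}N_{\varphi(y)\varphi(z)},\qquad v(T,H)_i:=\sum_{\varphi(\mathrm{root})=i}w_\varphi .$$

Entrywise multiplication of two such vectors glues the roots and multiplies the polynomials. Multiplication by $N$ or $N^T$ attaches a new root. Averaging $H$ over the automorphisms of $T$, which preserve root and orientation, does not change $v(T,H)$.

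Choose one tree from each isomorphism class with at most $s$ edges. Let $\Theta$ be the space of families $\xi=(H_T)$ of invariant polynomials of degree at most $s$, with $\|\xi\|^2:=\sum_T\|H_T\|^2$. Put $v(\xi):=\sum_Tv(T,H_T)$. Every vector in $\mathcal V_l$ has this form. The space $\Theta$ is finite-dimensional and does not depend on $n$.

*Upper bounds.* Define $w_\varphi$ in the same way for any fixed connected oriented multigraph and any monomial $H$ of degree at most $q$. Group the maps $\varphi$ by the partition they induce on the vertices. If the partition has $j$ blocks, connectedness implies that at least $j-1$ distinct variables $N_{ii'}$ occur in $w_\varphi$. The expectation of the product over the edges thus has modulus at most $n^{1-j}$. By regularity, the sum of $|H(a_\varphi)|$ over the group is at most $(n\sqrt K)^j$. Therefore

$$\sum_\varphi|\mathbb Ew_\varphi|\le Cn. \tag{2.5}$$

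If $H$ has degree at most $q/2$, then also

$$\operatorname{Var}\Big(\sum_\varphi w_\varphi\Big)\le Cn. \tag{2.6}$$

Indeed, $w_\varphi$ and $w_{\varphi'}$ are independent unless the images of $\varphi$ and $\varphi'$ meet. If they meet, the union of the image graphs is connected. The preceding count then applies both to $|\mathbb Ew_\varphi w_{\varphi'}|$ and to $|\mathbb Ew_\varphi|\,|\mathbb Ew_{\varphi'}|$.

By (2.5) we have $\mathbb E\operatorname{tr}(NN^T)^k\le Cn$, and $\mathbb E\sum_iv(\xi)_i^{2k}\le Cn$ for each $\xi$ in a fixed basis of $\Theta$. By Markov's inequality, with probability at least $1-C/n$,

$$\|N\|_2\le n^{1/k},\qquad\|v(\xi)\|_\infty\le Cn^{1/k}\|\xi\|\quad\text{for all }\xi\in\Theta. \tag{2.7}$$

*Lower bound.* Consider the seminorm $[\xi]:=(\mathbb E\|v(\xi)\|_2^2/n)^{1/2}$. By (2.5), $[\xi]\le C\|\xi\|$. Let $\xi_e$ be the part of $\xi$ belonging to trees with $e$ edges. We claim that

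$$[\xi]\ge c\|\xi_e\|\qquad\text{if }\xi_{e'}=0\text{ for all }e'>e. \tag{2.8}$$

Fix $i$. Let $\Gamma$ run through the sets of $e$ index pairs that form an oriented tree on $e+1$ distinct indices, one of which is $i$. Put $N_\Gamma:=\prod_{(y,z)\in\Gamma}N_{yz}$. The variables $n^{e/2}N_\Gamma$ are orthonormal.

A summand $w_\varphi$ of $v(\xi)_i$ is orthogonal to $N_\Gamma$ unless it contains every variable of $N_\Gamma$. Its tree $T$ has at most $e$ edges, so in that case $\varphi$ is an isomorphism from $T$ onto $\Gamma$ rooted at $i$. There are $|\operatorname{Aut}T|$ such isomorphisms, and all give the same value $H_T(a_\varphi)$. Thus

$$\mathbb E\big(v(\xi)_iN_\Gamma\big)=n^{-e}|\operatorname{Aut}T|\,H_T(a_\varphi).$$

Bessel's inequality and summation over $i$ yield

$$[\xi]^2\ge\sum_{T\text{ with }e\text{ edges}}n^{-e-1}\sum_{\varphi\text{ injective}}H_T(a_\varphi)^2 .$$

If all maps $\varphi$ are admitted, the term for $T$ is at least $K^{-e-1}\|H_T\|^2$. This is because its Gram matrix is a principal submatrix of a Kronecker power of the Gram matrix in Definition 2.1. The noninjective maps contribute at most $C\|H_T\|^2/n$. This proves (2.8).

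It follows that $\|\xi_e\|\le C[\xi]$ and $[\xi-\xi_e]\le C[\xi]$. Removing the parts for $e=s,s-1,\dots,0$ in turn, we obtain $[\xi]\ge c\|\xi\|$ on all of $\Theta$.

By (2.6), each coefficient of the quadratic form $\|v(\xi)\|_2^2/n$ has variance at most $C/n$. Chebyshev's inequality now shows that, with probability at least $1-C/n$, we have $\|v(\xi)\|_2\ge c\sqrt n\,\|\xi\|$ for all $\xi$. Together with (2.7) this gives (2.4). □

### 2.2. Conditioning of the dual

Fix an arbitrary exponent $R\ge1$ and put

$$\epsilon:=n^{-\delta/3},\qquad\omega:=n^{\delta/4},\qquad m:=\lceil4(R+4)/\delta\rceil .$$

Then $\epsilon\omega\to0$ and $\omega^m\ge n^{R+4}$. From now on we assume (2.4) with $l=6m+2$ and $\gamma=\delta/18$. This event does not involve $M$, and everything that follows is deterministic.

We define orthogonal projections $P_l$ for the left side and $P_l'$ for the right side. Let $P_0=P_0'=0$, $P_1=UU^T$ and $P_1'=VV^T$. For $l\ge2$ let $P_l=P_l'$ project onto $\mathcal V_{3l}$. Put $Q_l:=I-P_l$ and $Q_l':=I-P_l'$, and abbreviate $P:=P_{2m}$ and $Q:=Q_{2m}$. Transposition exchanges the two sides and replaces $N$ by $N^T$, so we prove one-sided estimates only once.

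**Lemma 2.5.** *For all matrices $G$ and all $l\ge0$ we have*

$$Q_{l+1}\,\Xi(P_lGP_l')\,P_l'=0. \tag{2.9}$$

*Furthermore, the following estimates hold.*

(a) $\|\Xi(G)\|_2\le n\|G\|_*$.

(b) *If $G=PGP$, then $\|\Xi(G)\|_2\le\epsilon\|G\|_*$.*

(c) *If $G=PG$ or $G=GP$, then $\|\Xi(G)P\|_2\le\epsilon\|G\|_*$ and $\|P\,\Xi(G)\|_2\le\epsilon\|G\|_*$.*

(d) $\big|\|\mathcal A(G)\|_2-\|G\|_F\big|\le C\epsilon\|G\|_F+2\sqrt n\,\|QGQ\|_F$.

*Proof.* The identity $\Xi(uv^T)w=h\,u\odot N(v\odot w)$ gives (2.9). For unit vectors $u,v,w$, its right side has norm at most $h\|N\|_2\le n$.

If two of the three vectors lie in $\mathcal V_{6m}$, the norm is at most $h\,n^{3\gamma-1}\le\epsilon$. When $u$ is one of the two, this follows by applying (2.4) to both. When $v,w\in\mathcal V_{6m}$, apply (2.4) to $N(v\odot w)\in\mathcal V_{6m+2}$ and to $v$. A singular value decomposition of $G$ now gives (a), (b) and (c).

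If $QGQ=0$, then $G=PG+QGP$ has bounded rank. By (c),

$$\big|\|\mathcal A(G)\|_2^2-\|G\|_F^2\big|=|\langle G,\Xi(G)\rangle|\le4\epsilon\|G\|_*^2\le C\epsilon\|G\|_F^2 .$$

For general $G$, split off $QGQ$ and use $\|\mathcal A\|\le\sqrt n$. This proves (d). □

We define a subspace $\mathcal S$ of bounded dimension and a convex set $\mathcal C$ by

$$\mathcal S:=\{\mathcal A(E)\mid E=P_mEP_m\},\qquad\mathcal C:=\{x\mid f(x)\le0,\ \operatorname{dist}(x,\mathcal S)\le n^{-2}\}.$$

For a given $x$ we write $Y=Y(x)$ and $X=X(x)$. Let $\Pi$ and $\Pi'$ project onto the column and row space of $X$, and put $\hat Y:=Y\Pi'=\Pi Y$. The nonzero singular values of $\hat Y$ exceed $1$. Hence $X$ and $\Pi$ both arise from $\hat Y$ by right multiplication with a contraction. In the spectral and in the nuclear norm we therefore have

$$\|Q_lX\|,\ \|Q_l\Pi\|\le\|Q_l\hat Y\|,\qquad\|XQ_l'\|,\ \|Q_l'\Pi'\|\le\|\hat YQ_l'\|. \tag{2.10}$$

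We also use the quantities

$$\vartheta_l(x):=\max\{\|Q_l\Pi\|_2,\|Q_l'\Pi'\|_2\},\qquad\zeta(x):=\max\{\|Q_1Y\|_2,\|YQ_1'\|_2\}.$$

The sequence $\vartheta_l(x)$ is nonincreasing, and $\vartheta_1(x)\le\zeta(x)$. Since $\sigma_{r+1}(Y)\le\zeta(x)$, the inequality $\zeta(x)\le1$ implies $\operatorname{rank}X\le r$.

On $\mathcal C$, the inequalities that drive the analysis in [14] hold with constants independent of $n$, $p$ and $R$.

**Theorem 2.6.** *Let $x,\tilde x\in\mathcal C$ and $y:=\nabla f(x)-\nabla f(\tilde x)$. Then*

$$\frac{\Delta(x)}{6\kappa}\le\|\nabla f(x)\|_2^2\le4\Delta(x),\qquad\|y\|_2^2\le2\langle y,x-\tilde x\rangle, \tag{2.11}$$

$$\|Y(x)-Y(\tilde x)\|_2\le2\|x-\tilde x\|_2+1/n, \tag{2.12}$$

*and*

$$\begin{aligned}\operatorname{dist}\big(\nabla f(x),\mathcal A(\mathcal T)\big)&\le6\sqrt{\vartheta_1(x)}\,\|\nabla f(x)\|_2,\\ \operatorname{dist}\big(y,\mathcal A(\mathcal T)\big)&\le6\big(\sqrt{\vartheta_1(x)}+\sqrt{\vartheta_1(\tilde x)}\big)\|y\|_2 .\end{aligned} \tag{2.13}$$

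*Proof.* Take any $E_0=P_mE_0P_m$ with $\|x-\mathcal A(E_0)\|_2\le n^{-2}$. Then

$$Y=E_0+\Xi(E_0)+Y_1,\qquad\|Y_1\|_F\le n^{-3/2}.$$

Lemma 2.5(b) gives $\|\Xi(E_0)\|_2\le C\epsilon\|E_0\|_2$. Since $\|Y\|_2\le C$ by Lemma 2.3, we get $\|E_0\|_2\le C$ and

$$\|\Xi(E_0)\|_2\le C\epsilon. \tag{2.14}$$

For $l\ge m$, identity (2.9) gives

$$Q_{l+1}\hat Y=Q_{l+1}\Xi(E_0)Q_l\Pi'+Q_{l+1}Y_1\Pi'.$$

By (2.10) and $C\epsilon\le1/\omega$ it follows that $\vartheta_{l+1}(x)\le\vartheta_l(x)/\omega+n^{-3/2}$. Hence

$$\vartheta_{2m}(x)\le\omega^{-m}+2n^{-3/2}\le1/n. \tag{2.15}$$

Let $G:=X(x)-X(\tilde x)$, and let $\tilde\Pi'$ be the right projection belonging to $\tilde x$. Then $G=\Pi G+(I-\Pi)G\tilde\Pi'$, so

$$\|Q_lGQ_l'\|_F\le\big(\vartheta_l(x)+\vartheta_l(\tilde x)\big)\|G\|_F. \tag{2.16}$$

For $l\ge1$ the same holds for $G=X(x)-M$, with the term $\vartheta_l(\tilde x)$ omitted. In both cases (2.15), (2.16) and Lemma 2.5(d) yield

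$$\tfrac12\|G\|_F^2\le\|\mathcal A(G)\|_2^2\le2\|G\|_F^2. \tag{2.17}$$

With (2.1) this proves the first part of (2.11). Singular value shrinkage is a proximal map, so $\langle y,x-\tilde x\rangle\ge\|X(x)-X(\tilde x)\|_F^2$. This gives the second part.

Next, Lemma 2.5(d) implies

$$\operatorname{dist}\big(\mathcal A(G),\mathcal A(\mathcal T)\big)\le\|\mathcal A(Q_1GQ_1')\|_2\le2\|Q_1GQ_1'\|_F+2\sqrt n\,\|QGQ\|_F .$$

Since $\vartheta_{2m}\le\min\{1/n,\vartheta_1\}\le\sqrt{\vartheta_1/n}$, estimate (2.13) follows from (2.16) and (2.17).

Finally, choose $\tilde E_0$ for $\tilde x$ as above and put $E:=E_0-\tilde E_0$. By Lemma 2.5(b) and (d),

$$\|E+\Xi(E)\|_2\le2\|\mathcal A(E)\|_2\le2\|x-\tilde x\|_2+4n^{-2}.$$

Adding the two remainders, each of norm at most $n^{-3/2}$, gives (2.12). □

### 2.3. A norm in which the gradient grows linearly

It remains to explain why a method should stay in $\mathcal C$. We introduce a norm that penalizes the far end of the chain. Let $\|E\|_\omega$ be the largest of the numbers

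$$\omega^l\|Q_lE\|_*,\quad\omega^l\|EQ_l'\|_*\quad(0\le l\le m),\qquad n^2\omega^m\|Q_mEQ_m\|_* .$$

On $\mathbb R^\Omega$ we use the quotient norm $|x|:=\min\{\|E\|_\omega\mid\mathcal A(E)=x\}$.

The following theorem is the key to the paper. Its estimate holds on a ball whose radius is an arbitrary power of $n$, and the constants in (2.18) do not depend on that power.

**Theorem 2.7.** *If $f(x)\le0$ and $|x|\le n^R$, then $\operatorname{dist}(x,\mathcal S)\le n^{-3}$, $\zeta(x)\le(1+|x|)/\omega$, and*

$$|\nabla f(x)|\le2|x|+\rho\kappa. \tag{2.18}$$

*Proof.* Choose $E$ with $\mathcal A(E)=x$ and $\|E\|_\omega=|x|$, so that $Y=E+\Xi(E)$. For $E_0:=P_mEP_m$ we have

$$\|E-E_0\|_*\le2\omega^{-m}|x|\le2n^{-4}.$$

This proves the first assertion. It also allows us to apply (2.14), which together with Lemma 2.5(a) gives

$$\|\Xi(E)\|_2\le C\epsilon. \tag{2.19}$$

Thus the level set controls $\Xi(E)$ even when $|x|$ is large. The second assertion follows from $\zeta(x)\le|x|/\omega+C\epsilon$.

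Let $0\le l<m$ and $G:=E-P_lEP_l'$. Then $\|G\|_*\le2\omega^{-l}|x|$ and

$$G=P_mG+Q_mGP_m+Q_mEQ_m .$$

Apply Lemma 2.5(c) to the first two summands and Lemma 2.5(a) to the last. This gives $\|\Xi(G)P_l'\|_2\le(4\epsilon+1/n)\,\omega^{-l}|x|$. Since $P_l'$ has bounded rank,

$$\|\Xi(G)P_l'\|_*\le C\epsilon\,\omega^{-l}|x|.$$

By (2.9) we have

$$Q_{l+1}\hat Y=Q_{l+1}E\,\Pi'+Q_{l+1}\Xi(G)P_l'\,\Pi'+Q_{l+1}\Xi(E)\,Q_l'\Pi'.$$

Using (2.10) and (2.19) for the last term, we obtain

$$\omega^{l+1}\|Q_{l+1}\hat Y\|_*\le(1+C\epsilon\omega)|x|+C\epsilon\omega\cdot\omega^l\|\hat YQ_l'\|_* .$$

The transposed estimate holds as well. At level zero we have

$$\|\hat Y\|_*\le\|E\|_*+\|\Xi(E)\|_2\|\Pi'\|_*\le|x|+C\epsilon\|\hat Y\|_* .$$

Let $z$ be the largest of the numbers $\omega^l\|Q_l\hat Y\|_*$ and $\omega^l\|\hat YQ_l'\|_*$ for $0\le l\le m$. We have shown that $z\le(1+C\epsilon\omega)|x|+C\epsilon\omega z$. Since $\epsilon\omega\to0$, this gives $z\le2|x|$.

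By (2.10), all terms in $\|X\|_\omega$ except the last are at most $z$. For the last one,

$$n^2\omega^m\|Q_mX\,\Pi'Q_m\|_*\le n^2\omega^{-m}z^2\le4n^{-2}|x|.$$

Hence $\|X\|_\omega\le2|x|$. Since $\|M\|_\omega=\|M\|_*\le\rho\kappa$, estimate (2.18) follows from (1.2). □

## 3. Descent methods with a dimension-free rate

For iteration (1.3) we write $g_k:=\nabla f(x_k)$, $\Delta_k:=\Delta(x_k)$, $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$. A run stops if $g_k=0$. Otherwise $d_k$ is a descent direction, and $t_k>0$ is any step length satisfying the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\alpha\langle g_k,s_k\rangle,\qquad\langle g_{k+1},s_k\rangle\ge\beta\langle g_k,s_k\rangle, \tag{3.1}$$

with fixed $0<\alpha<\beta<1$. Such steps exist because $f$ is continuously differentiable and bounded below.

**Definition 3.1.** A method with fixed parameters *converges at a dimension-free rate* if for every $\kappa$ there is a $\theta\in(0,1)$ with the following property. For all $\rho$ and $\delta$ there is a $q$, and for every $K$ there is a $C$, such that under Assumption 2.2, with probability at least $1-C/n$, simultaneously for all admissible $M$ and all runs,

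$$\tfrac12\|X_k-M\|_F^2\le f(x_k)-\min f\le\theta^kg(M),\qquad\operatorname{rank}X_k\le r\qquad\text{for all }k,$$

and the iterates $x_k$ converge R-linearly to a minimizer of $f$.

Small $n$ are covered by enlarging $C$, so we continue to take $n$ large. The next lemma shows that exponential growth in the norm $|\cdot|$ is harmless, whatever its base.

**Lemma 3.2.** *Let $\Lambda\ge2$, $R:=4\Lambda\ln\Lambda$ and $k_0:=\lceil3\Lambda\ln n\rceil$. Suppose that $x_0,\dots,x_k$ lie in $\{f\le0\}$ and that*

$$\|s_j\|_2\le\Lambda e^{-j/\Lambda}\quad(j<k),\qquad1+|x_j|\le\Lambda^j\quad(j\le\min\{k,k_0\}). \tag{3.2}$$

*Then for all $j\le k$ we have $x_j\in\mathcal C$, $\operatorname{rank}X_j\le r$ and $\zeta(x_j)\le\zeta_n$, where $\zeta_n\to0$ depends only on $n$, $\Lambda$ and $\delta$. Moreover,*

$$|g_j|\le(2+\rho\kappa)(1+|x_j|)\qquad(j\le\min\{k,k_0\}). \tag{3.3}$$

*Proof.* For $j\le\min\{k,k_0\}$ we have $|x_j|\le\Lambda^{k_0}\le n^R$. Theorem 2.7 gives (3.3) and $\operatorname{dist}(x_j,\mathcal S)\le n^{-3}$.

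Summing the steps shows that $\|x_j-x_i\|_2\le2\Lambda^2e^{-i/\Lambda}$ for $i\le j\le k$. For $j>k_0$ it follows that $\operatorname{dist}(x_j,\mathcal S)\le(1+2\Lambda^2)n^{-3}\le n^{-2}$. Thus all $x_j$ lie in $\mathcal C$.

Let $k_1:=\lfloor\ln\omega/(2\ln\Lambda)\rfloor\le k_0$. Apply Theorem 2.7 at $x_{\min\{j,k_1\}}$, and then (2.12). This gives

$$\zeta(x_j)\le\omega^{-1/2}+4\Lambda^2e^{-k_1/\Lambda}+1/n=:\zeta_n.$$

As $\zeta_n\le1$ for large $n$, the rank bound follows. □

In the rest of this section, constants $c$ and $C$ depend only on $\rho$, $\kappa$ and the parameters of the method. In particular **they do not depend on $\Lambda$ or $R$**. We may therefore choose $\Lambda$ from them, then $R$ from Lemma 3.2, and then $q$ from Theorem 2.4.

We call a run *well conditioned up to $k$* if

$$\frac{\Delta_j}{6\kappa}\le\|g_j\|_2^2\le4\Delta_j\quad(j\le k),\qquad\|y_j\|_2^2\le2\langle y_j,s_j\rangle\quad(j<k). \tag{3.4}$$

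By Lemma 3.2 and Theorem 2.6, this follows from (3.2). Since $\Delta_j$ decreases, (3.4) implies

$$\|g_j\|_2\le\sqrt{24\kappa}\,\|g_i\|_2\quad(i\le j\le k),\qquad\|y_j\|_2\le2\|s_j\|_2\quad(j<k). \tag{3.5}$$

**Theorem 3.3.** *Suppose that for each $\kappa$ there are $b_1,b_2\ge1$ such that, whenever a run of a method is well conditioned up to $k$, its direction satisfies*

$$-\langle g_k,d_k\rangle\ge\|g_k\|_2^2/b_1,\qquad\|d_k\|_2\le b_1\|g_k\|_2, \tag{3.6}$$

$$d_k=\sum_{j=0}^kc_{kj}g_j\qquad\text{with}\qquad|c_{kj}|\le b_2^{\,k-j+1}. \tag{3.7}$$

*Then the method converges at a dimension-free rate, with $\theta=1-\alpha(1-\beta)/(12\kappa b_1^4)$.*

*Proof.* We prove (3.2) by induction. It holds for $k=0$, since $x_0=0$. Assume that it holds for $k$. Then the run is well conditioned up to $k$, and $d_0,\dots,d_k$ satisfy (3.6) and (3.7).

The first Wolfe condition and $\Delta_{j+1}\ge0$ give $\alpha t_j\|g_j\|_2^2/b_1\le\Delta_j$ for $j\le k$. For $j<k$ the second Wolfe condition gives

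$$(1-\beta)\|g_j\|_2^2/b_1\le\langle y_j,d_j\rangle\le2t_j\|d_j\|_2^2.$$

Hence

$$t_j\le\frac{6\kappa b_1}{\alpha}\quad(j\le k),\qquad t_j\ge\frac{1-\beta}{2b_1^3}\quad(j<k). \tag{3.8}$$

Inserting the lower bound into (3.1) yields $\Delta_{j+1}\le\theta\Delta_j$ for $j<k$. Consequently

$$\|s_k\|_2\le C\sqrt{\Delta_k}\le C\theta^{k/2}\le\Lambda e^{-k/\Lambda},$$

provided that $\Lambda$ is large enough.

If $k<k_0$, then (3.3), (3.7) and (3.8) give, for $\Lambda\ge2b_2$,

$$1+|x_{k+1}|\le\Lambda^k+C\sum_{j=0}^kb_2^{\,k-j+1}\Lambda^j\le(1+2Cb_2)\Lambda^k.$$

This is at most $\Lambda^{k+1}$ if $\Lambda\ge1+2Cb_2$. The induction is complete.

Thus $\Delta_k\le\theta^k\Delta_0=\theta^kg(M)$ for all $k$, and the steps decay geometrically. A run that stops has $\Delta_k=0$ by (3.4). Since $\Delta\ge0$ everywhere, $\min f=-g(M)$, and $x_k$ converges R-linearly to a minimizer. The remaining assertions follow from (2.1) and Lemma 3.2. □

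Condition (3.6) suffices for the linear convergence results in [14]. For a dimension-free rate, condition (3.7) cannot be dropped.

**Counterexample 3.4.** Fix a coordinate vector of $\mathbb R^\Omega$, and let $e_k$ be this vector with the sign for which $\langle g_k,e_k\rangle\le0$. Put $\hat g_k:=g_k/\|g_k\|_2$ and

$$B_k^{-1}:=I-\tfrac12\big(e_k\hat g_k^T+\hat g_ke_k^T-\langle e_k,\hat g_k\rangle\hat g_k\hat g_k^T\big).$$

The matrix in parentheses has Frobenius norm at most $\sqrt2$, so the eigenvalues of $B_k^{-1}$ lie in $[\frac14,2]$. The direction $d_k=-B_k^{-1}g_k=-g_k+\frac12\|g_k\|_2e_k$ satisfies $\|d_k\|_2\le3\langle d_k,e_k\rangle$.

By Lemma 2.3, all entries of a vector in $\{f\le0\}$ are at most $C\sqrt p$ in modulus. Every line search that decreases $f$ therefore gives $\|s_k\|_2\le C\sqrt p$. Also $\|b\|_2\le C$, by (2.11) at $x=0$. Hence

$$\Delta_k\ge\Delta_0-\|b\|_2\|x_k\|_2\ge\Delta_0-Ck\sqrt p .$$

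Since $\Delta_0\ge1/\kappa$, halving the initial error takes at least $c/\sqrt p$ iterations.

### 3.1. Quasi-Newton methods

Let $d_k=-B_k^{-1}g_k$. The BFGS update of $B$ with a pair $(s,y)$ is

$$B^+=B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{yy^T}{\langle y,s\rangle}. \tag{3.9}$$

In the L-D-BFGS method [1] with memory $\ell$, the matrix $B_k$ is built from $\gamma_kI$ by successive updates for $j=\max\{0,k-\ell\},\dots,k-1$. We let $\gamma_k$ range over a fixed compact subset of $(0,\infty)$. Update $j$ uses the pair $(s_j,\hat y)$, where $\hat y=\phi y_j+(1-\phi)Bs_j$ and $B$ is the current intermediate matrix. The damping parameter $\phi\in(0,1]$ is chosen so that

$$\langle\hat y,s_j\rangle\ge c_0\langle s_j,Bs_j\rangle$$

for a fixed $c_0>0$. This is the condition of [14, Lemma 3.8].

**Theorem 3.5.** *The L-D-BFGS method with a Wolfe line search converges at a dimension-free rate.*

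*Proof.* Let the run be well conditioned up to $k$. By (3.5), in every update

$$\|\hat y\|_2\le(2+\|B\|_2)\|s_j\|_2,\qquad\langle\hat y,s_j\rangle\ge c_0\|s_j\|_2^2/\|B^{-1}\|_2 .$$

Formula (3.9) and its inverse form

$$(B^+)^{-1}=\Big(I-\frac{s_j\hat y^T}{\langle\hat y,s_j\rangle}\Big)B^{-1}\Big(I-\frac{\hat ys_j^T}{\langle\hat y,s_j\rangle}\Big)+\frac{s_js_j^T}{\langle\hat y,s_j\rangle}$$

then bound the norms of $B^+$ and $(B^+)^{-1}$ in terms of $c_0$ and the norms of $B$ and $B^{-1}$. There are at most $\ell$ updates. Hence all intermediate matrices and their inverses are bounded in terms of the parameters of the method, and (3.6) holds for $d_0,\dots,d_k$. By (3.5) and (3.8) we also have $\|s_j\|_2\le C\|s_{j-1}\|_2$ for $1\le j<k$, and $\|d_k\|_2\le C\|s_{k-1}\|_2$ if $k\ge1$.

We claim that after update $j$, for every $v$, the vector $Bv-\gamma_kv$ is a combination of the vectors $s_i,y_i$ used so far, with coefficients at most $C\|v\|_2/\|s_j\|_2$ in modulus. Suppose that this holds for the preceding update; before the first update the vector is zero. Since $\|s_j\|_2\le C\|s_{j-1}\|_2$, the vectors $Bs_j$ and $\hat y$ are then combinations with bounded coefficients. Update (3.9) adds to $Bv$ multiples of these two vectors, with factors at most $C\|v\|_2/\|s_j\|_2$. As the constant is enlarged at most $\ell$ times, the claim follows.

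Take $v=d_k$ and use $B_kd_k=-g_k$. Since $s_i=t_id_i$ with bounded $t_i$, the direction $d_k$ is a combination with bounded coefficients of $g_k$ and the last $\ell$ gradients and directions. By induction on $k$ we obtain a representation with

$$|c_{kj}|\le C+C\sum_{i=j}^{k-1}b_2^{\,i-j+1}\le b_2^{\,k-j+1},$$

provided that $b_2\ge\max\{2,3C\}$. Theorem 3.3 now applies. □

For the full BFGS method we do not have (3.6), and the general theory in [14] does not give convergence of the iterates $x_k$. We use (2.13) to rule out long steps along the set of minimizers.

**Theorem 3.6.** *Let $B_0=I$, and let $B_{k+1}$ be the update (3.9) of $B_k$ with $(s_k,y_k)$. With a Wolfe line search this method converges at a dimension-free rate.*

*Proof.* We again prove (3.2) by induction. Assume that it holds for $k$, so that Lemma 3.2 and (3.4) apply. For $j\le k$ put

$$\mu_j:=\frac{\|B_js_j\|_2^2}{\langle s_j,B_js_j\rangle},\qquad\pi_j:=\frac{-\langle g_j,s_j\rangle}{\|g_j\|_2^2}=\frac{t_j}{\mu_j}.$$

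By (3.4) and (3.9), $\mu_j\le\|B_j\|_2\le1+2j$.

*Decrease of the function values.* This part follows the trace and determinant arguments of [3] and [14, Theorem 3.7]. Put $\bar\pi:=6\kappa/\alpha$. The first Wolfe condition gives $\Delta_{j+1}\le(1-\pi_j/\bar\pi)\Delta_j$, and hence $\pi_j\le\bar\pi$ for $j\le k$.

The function $\psi(B):=\operatorname{tr}(B-I)-\ln\det B$ is nonnegative and vanishes at $B_0$. By the second Wolfe condition,

$$\frac{\det B_{j+1}}{\det B_j}=\frac{\langle y_j,s_j\rangle}{\langle s_j,B_js_j\rangle}\ge\frac{1-\beta}{t_j}.$$

Using $\ln\mu_j\le\mu_j/2$, we get for $j<k$

$$\psi(B_{j+1})-\psi(B_j)\le2-\ln(1-\beta)-\mu_j/2+\ln\pi_j .$$

Summation yields

$$\sum_{j<i}\Big(\frac{\mu_j}2+\ln\frac{\bar\pi}{\pi_j}\Big)\le C_1i\quad(i\le k),\qquad C_1:=2+\ln\frac{\bar\pi}{1-\beta}. \tag{3.10}$$

All summands are nonnegative. The inequality of arithmetic and geometric means gives $\sum_{j<i}\pi_j/\bar\pi\ge ie^{-C_1}$. Hence

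$$\Delta_i\le\theta^i\Delta_0\quad(i\le k),\qquad\theta:=\exp(-e^{-C_1}). \tag{3.11}$$

*Length of the next step.* Summing the updates and using $B_js_j=-t_jg_j$, we obtain

$$s_k=-t_kg_k-\sum_{j<k}\left(\frac{\langle y_j,s_k\rangle}{\langle y_j,s_j\rangle}\,y_j-\mu_j\frac{\langle g_j,s_k\rangle}{\|g_j\|_2^2}\,g_j\right). \tag{3.12}$$

Let $W_j:=X_j-M$. We claim that $\vartheta_1(x_j)\le2\kappa\|W_j\|_F$ for $j\le k$. This is clear if the right side is at least $1$. Otherwise, as $\operatorname{rank}X_j\le r$, all nonzero singular values of $X_j$ are at least $1/(2\kappa)$. The claim then follows from $Q_1X_j=Q_1W_j$ and $X_jQ_1'=W_jQ_1'$.

By (2.1), (3.11) and Lemma 3.2 we conclude that $\vartheta_1(x_j)\le\min\{\zeta_n,C\theta^{j/2}\}$. Let $\eta_j$ be $12$ times the square root of this bound. By (2.13), the vectors $g_j$ and $y_j$ in (3.12) have distance at most $\eta_j\|g_j\|_2$ and $\eta_j\|y_j\|_2$ from $\mathcal A(\mathcal T)$. Since $t_k\|g_k\|_2\le(1+2k)\|s_k\|_2$, we get

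$$\operatorname{dist}\big(s_k,\mathcal A(\mathcal T)\big)\le\|s_k\|_2\sum_{j=0}^\infty(3+2j)\eta_j\le\tfrac12\|s_k\|_2 .$$

The last inequality holds for large $n$, uniformly in $k$, because the series tends to zero by dominated convergence.

Lemma 2.5(d) gives $\|\mathcal A(G)\|_2\ge\frac12\|G\|_F$ on $\mathcal T$. The projection of $s_k$ onto $\mathcal A(\mathcal T)$ therefore has norm at most $2\|P_{\mathcal T}\mathcal A^Ts_k\|_F$. Lemma 2.3 is valid at every point, and in particular at $x_{k+1}$. Thus

$$\|s_k\|_2\le4\big\|P_{\mathcal T}\big(Y(x_{k+1})-Y(x_k)\big)\big\|_F\le16\kappa\big(\|W_k\|_F+\|W_{k+1}\|_F\big)\le32\kappa\sqrt{2\Delta_k}. \tag{3.13}$$

By (3.11) this is at most $\Lambda e^{-k/\Lambda}$ for large $\Lambda$.

*Growth in the norm $|\cdot|$.* Let $k<k_0$. For $j<k$ we have $\langle y_j,s_j\rangle\ge(1-\beta)\pi_j\|g_j\|_2^2$, and (3.13) gives $\|s_k\|_2\le C\|g_j\|_2$. With (3.4) it follows that the coefficients of $y_j$ and $g_j$ in the sum in (3.12) are at most $C\pi_j^{-1/2}$ and $C\mu_j$ in modulus. Also $t_k\le\bar\pi\mu_k$. Put $\pi_{-1}:=1$ and

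$$u_j:=1+\max_{i\le j}|x_i|,\qquad\chi_j:=1+\mu_j+\pi_{j-1}^{-1/2},\qquad S_j:=\sum_{i\le j}\chi_iu_i .$$

By (3.3), $|g_j|\le Cu_j$ and $|y_j|\le Cu_{j+1}$. Hence (3.12) gives $u_{k+1}\le CS_k$. The same argument applies at every earlier index, so $S_j\le(1+C\chi_j)S_{j-1}$ for $1\le j\le k$. Consequently

$$u_{k+1}\le\prod_{j=0}^kC\chi_j\le C^{k+1}\exp\Big(\sum_{j\le k}\mu_j+\frac12\sum_{j<k}\ln\frac{\bar\pi}{\pi_j}\Big).$$

By (3.10) and $\mu_k\le1+2k$, the right side is at most $\Lambda^{k+1}$ for large $\Lambda$. This completes the induction. The assertions now follow from (3.11), as at the end of the proof of Theorem 3.3. □

### 3.2. Conjugate gradient methods

Now let $d_k=-g_k+\beta_kd_{k-1}$. At a restart, and for $k=0$, we take $d_k=-g_k$. The CG_DESCENT parameter is

$$\beta_k^N=\frac{\langle g_k,y_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle}-\lambda\frac{\|y_{k-1}\|_2^2\,\langle g_k,d_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle^2},\qquad\lambda>\tfrac14 .$$

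Hager and Zhang [8] showed that, whenever the denominator is nonzero, this choice gives

$$-\langle g_k,d_k\rangle\ge\Big(1-\frac1{4\lambda}\Big)\|g_k\|_2^2. \tag{3.14}$$

**Theorem 3.7.** *With a Wolfe line search, each of the following methods converges at a dimension-free rate.*

(a) *CG_DESCENT restarted every $\ell$ iterations, for any fixed $\ell\ge1$.*

(b) *The CG method with arbitrary parameters $\beta_k$, restarted whenever the proposed direction violates (3.6) for a fixed $b_1\ge1$.*

*Proof.* Let the run be well conditioned up to $k$. In case (b), condition (3.6) holds by construction.

In case (a) we argue as in [14, Theorem 3.13]. For $1\le j\le k$, the second Wolfe condition and (3.14) give $\langle d_{j-1},y_{j-1}\rangle\ge c\|g_{j-1}\|_2^2$. By (3.5), $\|y_{j-1}\|_2\le C\|g_{j-1}\|_2$. With $\varrho_j:=\|d_j\|_2/\|g_j\|_2$ we obtain

$$|\beta_j^N|\le C(1+\varrho_{j-1})\frac{\|g_j\|_2}{\|g_{j-1}\|_2},\qquad\varrho_j\le1+C(1+\varrho_{j-1})\varrho_{j-1}.$$

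At a restart $\varrho_j=1$. Hence (3.6) holds, with $b_1$ depending only on $\kappa$, $\beta$, $\lambda$ and $\ell$.

In both cases (3.6) implies $|\beta_j|\,\|d_{j-1}\|_2\le(1+b_1)\|g_j\|_2$ and $\|d_{j-1}\|_2\ge\|g_{j-1}\|_2/b_1$, where $\beta_j:=0$ at restarts. By (3.5),

$$|\beta_j|\le b_2:=b_1(1+b_1)\sqrt{24\kappa}.$$

Since $d_k=-\sum_{j\le k}\beta_k\cdots\beta_{j+1}\,g_j$, condition (3.7) holds, and Theorem 3.3 applies. □

## 4. Conclusions

The dual of nuclear norm matrix completion is badly conditioned as a whole, but well conditioned on a convex set that contains every run of BFGS, L-D-BFGS and restarted CG with a Wolfe line search. These methods therefore reach relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly in the size of the matrix and the sampling rate. Their primal iterates have rank at most $r$. The proof uses only the decrease of the objective and a bound on the coefficients with which gradients are combined.

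The results are asymptotic. The rank is bounded, the factors satisfy a condition stronger than the usual incoherence in its lower bound, and the size of $n$ required by the proof grows very quickly as $\delta$ decreases. We do not know whether a statement covering all these methods remains true with $n\,\mathrm{polylog}(n)$ samples, or for all incoherent matrices. The undamped L-BFGS method is not covered.
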